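# Adaptively-chosen Estimators from a Nearly Linear Number of Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose an analyst chooses $k$ estimators one after another, each designed for $t$ samples and each depending on the earlier results. Known general methods need about $t\sqrt k$ samples to match the accuracy of fresh data. This overhead was recently removed for averages. We study what happens for nonlinear estimators.

We give an algorithm that uses $\tilde O(t)$ samples and answers $k$ arbitrary adaptively-chosen estimators, each as accurately as a fresh sample with $k$ corrupted points would. For estimators of sensitivity $1/t$ the error is $1/\sqrt t+k/t$. Thus $\sqrt t$ adaptive queries cost only a polylogarithmic factor more data than one query does.

We also prove that nonlinear estimators are polynomially harder than averages. With $t^{1+o(1)}$ samples and error $t^{-1/2+o(1)}$ one can answer $t$ adaptively-chosen averages, but no algorithm answers more than $t^{3/4+o(1)}$ estimators of sensitivity $1/t$.

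## 1 Introduction

The accuracy of an estimator is usually analyzed on data that played no part in choosing it. When one dataset serves a sequence of analyses, later choices depend on the data and that analysis no longer applies. We ask how much additional data restores it.

We use the model of Dwork et al. [DFH+15], in the form studied by Feldman and Steinke [FS17]. An algorithm holds $n$ samples from an unknown distribution $\mathcal P$ on $\mathcal X$. An analyst adaptively submits $k$ estimators $\phi:\mathcal X^t\to\mathbb R$. Each answer should be about as good as the value of $\phi$ on $t$ fresh samples. The ratio $n/t$ measures the cost of adaptivity.

### Previous Work

The *sensitivity* $\Delta(\phi)$ is the largest change in $\phi$ caused by replacing one sample. A query is *low-sensitivity* if $\Delta(\phi)\le 1/t$, in which case fresh data gives error $O(1/\sqrt t)$. Averages of bounded functions, called *statistical queries*, are the linear examples. The minimum empirical risk over a class of models is a nonlinear one.

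Bassily et al. [BNS+16] answer low-sensitivity queries with error $\tilde O(k^{1/4}/\sqrt n)$. Feldman and Steinke [FS17] handle arbitrary estimators by taking a private median over $\tilde O(\sqrt k)$ disjoint subsamples. Blanc [Bla23] obtains a similar bound from subsampling alone. All of these need $n\approx t\sqrt k$ to reach the accuracy of fresh data.

For statistical queries, Gribelyuk et al. [GLL+26] recently achieved error $\tilde O(1/\sqrt n+\sqrt k/n)$, which nearly matches the lower bounds of [HU14, SU15]. So $\tilde O(t)$ samples support $t$ adaptively-chosen averages at full accuracy. Their algorithm learns a weight for each sample, and its analysis uses linearity. To our knowledge, for nonlinear queries with $n=\tilde O(t)$, there was neither a better algorithm than that of [BNS+16] nor a stronger lower bound than the one for averages.

### Our Results

We begin with low-sensitivity queries. Write $\mathcal D=\mathcal P^t$ and $\mathcal D[\phi]=\mathbb E_{Z\sim\mathcal D}[\phi(Z)]$.

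**Theorem 1.1.** *There is an algorithm that takes $n=t\cdot\mathrm{polylog}(kt/\beta)$ samples and answers $k$ adaptively-chosen low-sensitivity queries $\phi_j:\mathcal X^t\to[-1,1]$ with values $v_j$ such that*
$$\Pr\Big[\forall j\in[k]\quad |v_j-\mathcal D[\phi_j]|\le \frac1{\sqrt t}+\frac kt\Big]\ge1-\beta .$$

For $k\le\sqrt t$ this is optimal up to logarithmic factors, since estimating a single average to within $O(1/\sqrt t)$ takes $\Omega(t)$ samples.

As an example, [FS17] consider estimating the minimum risk of a class whose empirical minimum on $t$ samples has bias $c/\sqrt t$. For bounded losses, their method has error about $ck^{1/4}/\sqrt n$, while that of [BNS+16] has error about $(c+k^{1/4})/\sqrt n$. Theorem 1.1 gives $\tilde O((c+1)/\sqrt n)$ for all $k\le\sqrt n$.

The result behind Theorem 1.1 assumes nothing about sensitivity. For an integer $r\ge1$, let $\phi^-(z)$ and $\phi^+(z)$ be the smallest and largest values of $\phi$ obtainable by changing fewer than $r$ entries of $z$. Call $v$ an *$r$-valid* answer if
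$$\Pr_{Z\sim\mathcal D}[\phi^-(Z)\le v]>\tfrac14\qquad\text{and}\qquad \Pr_{Z\sim\mathcal D}[\phi^+(Z)\ge v]>\tfrac14 .$$

**Theorem 1.2.** *For every finite $T\subset\mathbb R$, all $t,k,r\in\mathbb N$ and $\beta\in(0,1/2]$, there is an algorithm that takes*
$$n=t\cdot\big(1+\sqrt{k/r}\big)\cdot\mathrm{polylog}(k|T|/\beta)$$
*samples and, with probability at least $1-\beta$, gives $r$-valid answers to all of $k$ adaptively-chosen queries $\phi_j:\mathcal X^t\to T$.*

The $1$-valid answers form the interquartile interval of $\phi(\mathcal D)$. So $r=1$ recovers the main sample bound of [FS17] up to logarithms, and $r=k$ removes the factor $\sqrt k$ entirely. Only the effect of corruptions on *typical* samples matters. For instance, a sample median has large worst-case sensitivity, but $\sqrt t$ corruptions move it by at most $\sqrt t$ ranks, which is the scale of its sampling error.

In view of [GLL+26], one might expect that $k/t$ in Theorem 1.1 can be replaced by $\sqrt k/t$. Our second main result shows that it cannot.

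**Theorem 1.3.** *Let $t$ be sufficiently large and let $M$ be an integer with $\ln t\le M\le t^{1/100}$. There is a universe $\mathcal X$ on which no algorithm with $n=Mt$ samples answers $k\ge M^{40}t^{3/4}$ adaptively-chosen low-sensitivity queries $\phi_j:\mathcal X^t\to[-1,1]$ to within $M/\sqrt t$ with probability at least $0.95$.*

The table gives the number of queries that can be answered with $t^{1+o(1)}$ samples and error $t^{-1/2+o(1)}$.

| Queries | Achievable | Upper limit |
|---|---|---|
| Statistical [GLL+26, SU15] | $t$ | $t^{1+o(1)}$ |
| Low-sensitivity, previously | $t^{o(1)}$ | $t^{1+o(1)}$ |
| Low-sensitivity, this work | $t^{1/2}$ | $t^{3/4+o(1)}$ |

We do not determine the right exponent between $1/2$ and $3/4$. Our algorithm takes time exponential in $t$. Our lower bound applies to computationally unbounded algorithms and uses an infinite universe.

### Techniques

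*The algorithm.* We arrange $2t$ samples into $t$ pairs. Choosing one sample from each pair gives $2^t$ inputs for an estimator, and we run exponential weights [LW94] over these inputs. An analyst who has learned something about the samples can bias a typical choice. We show that, as long as the accumulated loss has sensitivity at most $1$, the weights can undo this bias, at a cost proportional to what the analyst has learned. This follows from an inequality of reverse hypercontractive type, which we tensorize as in [Bor82, MOS13].To detect bias we use the hierarchy of [GLL+26]. Adjacent levels of data check one another, both move when they disagree, and higher levels are corrected less often. Unlike theirs, our predictions can be very sensitive to a single sample. We therefore rely only on stability under replacing a whole block, as in [FS17].

*The lower bound.* The analyst asks for random linear functions of an unknown mean vector $w$. The functions are specified by noisy linear equations held by a small subpopulation. From the answers the analyst reconstructs the algorithm's error in estimating $w$, and then makes the noise very large in that direction. Fresh samples are unaffected, because their errors are nearly orthogonal to it.

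An algorithm that repeats its old error must pick up the large noise. An algorithm that keeps avoiding its old errors ends up estimating $w$ better than its samples of $w$ allow, so it must have used the equations to locate $w$. Either way it reveals which members of the subpopulation it holds. We turn this into an attack using one-time pads and revocation [HU14, SU15] and scores obtained by integration by parts [CWZ23]. Elder [Eld16] earlier used queries that probe an algorithm's estimation error. The new element here is noise aimed along that error.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$ and $\mathrm{dist}$ for Hamming distance. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. All functions that appear are assumed measurable, which is automatic for countable $\mathcal X$.

### 2.1 Adaptivity

The algorithm receives $S\sim\mathcal P^n$ and a complete description of each query. The analyst may know $\mathcal P$, but learns about $S$ only through the answers. Guarantees must hold for every $\mathcal P$ and every analyst. They then also hold when $\mathcal P$ and the analyst are random.

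### 2.2 Standard Inequalities

- **Hoeffding's lemma.** If $U\in[0,1]$ and $c\in\mathbb R$, then $\ln\mathbb E[e^{cU}]\le c\,\mathbb E[U]+c^2/8$.
- **Reverse Minkowski inequality.** For $p<0$ and positive random variables, $\|U\|_p=\mathbb E[U^p]^{1/p}$ is monotone in $U$ and satisfies $\|U+U'\|_p\ge\|U\|_p+\|U'\|_p$.
- **Gaussian matrices** [DS01]. Let $G$ be $a\times b$ with independent $N(0,1)$ entries. Then $\|G\|\le\sqrt a+\sqrt b+u$ except with probability $e^{-u^2/2}$. If $a\ge b$, its least singular value is at least $\sqrt a-\sqrt b-u$ except with the same probability.

## 3 Reweighted Subsamples

A *block* is an array $x\in\mathcal X^{t\times2}$. For $I\in\{1,2\}^t$, let $x_I=(x_{1,I_1},\dots,x_{t,I_t})$. Given a loss $F:\mathcal X^t\to\mathbb R$, define the block's prediction for a query $f$, and its potential, by
$$x_F[f]=\frac{\mathbb E_I\big[f(x_I)e^{-F(x_I)}\big]}{\mathbb E_I\big[e^{-F(x_I)}\big]},\qquad V(x,F)=-\ln\mathbb E_I\big[e^{-F(x_I)}\big]-\mathcal D[F],$$
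where $I$ is uniform. The potential is used only in the analysis. For $f:\mathcal X^t\to[0,1]$, Hoeffding's lemma gives
$$V(x,F+cf)-V(x,F)\ \ge\ c\,\big(x_F[f]-\mathcal D[f]\big)-c^2/8. \tag{1}$$
So correcting a wrong prediction raises the potential. We next show that the potential is unlikely to be large.

**Lemma 3.1.** *If $\Delta(F)\le1$ and $x\sim\mathcal P^{t\times2}$, then $\mathbb E[e^{V(x,F)/5}]\le1$.*

*Proof.* First let $t=1$. Let $U,U'$ be the values of $F-\mathcal D[F]$ on the two samples, and let $v$ be their variance. Then $|U|$, $|U'|$ and $|U-U'|$ are at most $1$. Put $A=(U+U')/2$ and $B=(U-U')^2/9$. Since $\ln\cosh y\ge4y^2/9$ for $|y|\le1/2$,
$$V=A-\ln\cosh\frac{U-U'}2\le A-B .$$
We have $\mathbb E[A]=0$, $\mathbb E[A^2]=v/2$, $\mathbb E[B]=2v/9$ and $B^2\le B/9$. Using $e^y\le1+y+y^2$ for $y\le1$,
$$\mathbb E[e^{V/5}]\le1-\frac{2v}{45}+\frac2{25}\Big(\frac v2+\frac{2v}{81}\Big)\le1 .$$

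For general $t$, the claim is that $\big\|\mathbb E_I[e^{-F(x_I)}]\big\|_{-1/5}\ge e^{-\mathcal D[F]}$. Let $F'$ be obtained from $F$ by averaging its last argument over $\mathcal P$, so $\Delta(F')\le1$. Fix the first $t-1$ rows $x'$ and take $\|\cdot\|_{-1/5}$ over the last row. By the reverse Minkowski inequality and the case $t=1$, the result is at least $\mathbb E_{I'}[e^{-F'(x'_{I'})}]$. Now take $\|\cdot\|_{-1/5}$ over $x'$ and apply induction. ∎

We need this for a loss that depends on $x$ through noisy tests. As with the sparse vector and target charging techniques [DNR+09, CL23], only positive outcomes will incur a cost.

**Lemma 3.2.** *Consider a procedure that accesses $x\sim\mathcal P^{t\times2}$ only by drawing a bounded number of adaptively-chosen random bits. Given the earlier bits, each bit is either* free, *meaning that its law does not depend on $x$, or* charged, *meaning that its log-odds vary by at most $\varepsilon\le1/4$ as $x$ varies. Suppose at most $U$ charged bits ever equal $1$. If the bits determine a function $F$ with $\Delta(F)\le1$, then for all $\Lambda>0$,*
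$$\Pr\big[V(x,F)>10(\varepsilon^2U+\Lambda)\big]\le e^{-\Lambda}.$$

*Proof.* Let $P_x$ be the law of the bit string $\tau$, and let $P_0$ be its law for some fixed block. Suppose a charged bit equals $1$ with probabilities $\pi$ and $\pi_0$ under these laws. The bound on log-odds gives $|\pi-\pi_0|\le\pi(1-\pi_0)(e^\varepsilon-1)$. Since $(e^\varepsilon-1)^2\le1-e^{-2\varepsilon^2}$,
$$e^{-2\varepsilon^2}\frac{\pi^2}{\pi_0}+\frac{(1-\pi)^2}{1-\pi_0}=1+\frac{(\pi-\pi_0)^2}{\pi_0(1-\pi_0)}-\big(1-e^{-2\varepsilon^2}\big)\frac{\pi^2}{\pi_0}\le1 .$$
Induction over the bits yields $\sum_\tau P_x(\tau)^2/P_0(\tau)\le e^{2\varepsilon^2U}$ for every $x$. By Cauchy–Schwarz and Lemma 3.1,
$$\Pr[V(x,F)>a]^2\le e^{2\varepsilon^2U}\sum_\tau P_0(\tau)\Pr_x[V(x,F_\tau)>a]\le e^{2\varepsilon^2U-a/5}.$$
Take $a=10(\varepsilon^2U+\Lambda)$. ∎

## 4 Generalization from Reweighting

### 4.1 Threshold Queries

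A *threshold query* is a function $f:\mathcal X^t\to[0,1]$. The answer $1$ is correct if $\mathcal D[f]>1/4$, and the answer $0$ is correct if $\mathcal D[f]<3/4$.

**Theorem 4.1.** *There is a constant $C$ such that the following holds. Let $\beta\le1/2$, let $\Lambda\ge C\ln(k/\beta)$ be an integer, and let $\Lambda^5\le r\le k$. Then $O(t\Lambda^8\sqrt{k/r})$ samples suffice to answer $k$ adaptively-chosen threshold queries of sensitivity at most $1/r$, all correctly with probability at least $1-\beta$.*

*Proof.* Set
$$\theta=\frac1\Lambda,\quad \varepsilon=\frac{\sqrt{r/k}}{\Lambda^2},\quad m=\Big\lceil\frac{\Lambda}{\varepsilon\theta}\Big\rceil,\quad L=1+\Big\lfloor\log_2\frac k{\Lambda^5}\Big\rfloor,\quad \eta_l=\min\Big\{\frac\theta{2^l},\frac r{2k}\Big\}.$$
Let $\mathrm{Test}(y)$ return $1$ with probability $1/(1+e^{-\varepsilon my})$ and $0$ otherwise. The algorithm is given in Figure 1.

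> Each level $l=0,\dots,L-1$ holds $m$ blocks and a loss $F_l$, initially $0$. Level $L$ holds a *batch* of $8\Lambda^3$ tuples in $\mathcal X^t$. All of these use disjoint samples. Set $W=0$. On query $f$:
>
> 1. For $l<L$, let $p_l$ be the average of $x_{F_l}[f]$ over the blocks $x$ of level $l$. Let $p_L$ be the average of $f$ over the batch.
> 2. For each $(l,s)\in[L]\times\{\pm1\}$ in turn, run $\mathrm{Test}(s(p_{l-1}-p_l)-2\theta)$. Stop at the first outcome $1$, called an *alarm*.
> 3. If there is no alarm, answer $\mathrm{Test}(p_0-1/2)$.
> 4. On an alarm $(l,s)$, add $2^l\eta_{l-1}sf$ to $F_{l-1}$. If $l<L$, subtract $2^l\eta_lsf$ from $F_l$. If $l=L$, replace the batch by an unused one. Add $2^l$ to $W$. Abort if $W\ge k$, and otherwise return to step 1.
>
> **Figure 1.** Algorithm for threshold queries.

*Bounds that always hold.* We have $W\le k+2^L\le2k$. Hence at most $2\Lambda^5+1$ batches are used, which gives the sample bound. Also $\Delta(F_l)\le\eta_lW/r\le1$.

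At most $U_l=2k/2^l$ tests involving level $l$ return $1$. For $l\ge1$ this is because each adds at least $2^l$ to $W$. For $l=0$ there are at most $k$ answers and $k$ alarms.

*Three likely events.* We claim that the following hold together with probability at least $1-\beta$.

(i) No test returns $1$ on an argument $y\le-\theta$, or $0$ on an argument $y\ge\theta$.

(ii) Whenever $p_L$ is computed, $|p_L-\mathcal D[f]|\le\theta/4$.

(iii) At the end, every block $x$ of every level $l<L$ has $V(x,F_l)\le10(\varepsilon^2U_l+\Lambda)$.

Each of the $O(kL)$ tests violates (i) with probability at most $e^{-\Lambda}$.

For (ii), consider the moment a batch is installed. Continue the execution with the same coins, but force every test with $l=L$ to return $0$. The resulting queries are independent of the batch, and they include every query on which the real execution uses it. By Hoeffding's inequality, the batch violates (ii) with probability at most $2ke^{-\Lambda}$.

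For (iii), fix the analyst's coins and all data outside one block. The test outcomes then determine $F_l$. Given the earlier outcomes, the block affects only $p_l$, and by at most $1/m$. So Lemma 3.2 applies, with the tests involving level $l$ charged.

Since $\Lambda^5\le k$, the total failure probability is at most $k^{O(1)}e^{-\Lambda}\le\beta$. Assume (i)–(iii) from now on.

*The algorithm does not abort.* Let
$$\Phi=\sum_{l<L}\frac1{m\eta_l}\sum_{x\text{ in level }l}V(x,F_l),$$
which is initially $0$. Consider an alarm $(l,s)$ and put $\mu=\mathcal D[f]$. By (i), $s(p_{l-1}-p_l)>\theta$.

By (1), level $l-1$ adds at least $2^l\big(s(p_{l-1}-\mu)-\theta/4\big)$ to $\Phi$. If $l<L$, level $l$ adds at least $2^l\big(-s(p_l-\mu)-\theta/8\big)$, and $\mu$ cancels in the sum. If $l=L$, then (ii) gives $s(p_{L-1}-\mu)>3\theta/4$. In both cases $\Phi$ grows by at least $2^l\theta/2$. Therefore $\Phi\ge\theta W/2$.

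On the other hand, by (iii), level $l$ finally contributes at most
$$10\Big(\frac{2r}{2^l\Lambda^4}+\Lambda\Big)\Big(2^l\Lambda+\frac{2k}r\Big)\le10\Big(\frac{2r}{\Lambda^3}+\frac{4k}{\Lambda^4}+2^l\Lambda^2+\frac{2k\Lambda}r\Big)\le\frac{40k}{\Lambda^3}.$$
Here we used $2^l\le k/\Lambda^5$ and $\Lambda^5\le r\le k$. Since $L\le\log_2k\le2\Lambda/C$, we get $W\le80Lk/\Lambda^2<k$.

*The answers are correct.* When step 3 is reached, (i) gives $|p_{l-1}-p_l|<3\theta$ for every $l$. With (ii), this gives $|p_0-\mathcal D[f]|\le(3L+1)\theta$. By (i) again, the answer is correct provided $(3L+2)\theta<1/4$, which holds for large $C$. ∎

### 4.2 General Estimators

We reduce to threshold queries by binary search, using the distance to a level set as in inverse sensitivity mechanisms [AD20].

*Proof of Theorem 1.2.* Write $T=\{v_1<\dots<v_q\}$, and assume $q\ge2$. For $v\in T$ define
$$f_v(z)=\max\big\{0,\ 1-\mathrm{dist}(z,\{\phi\le v\})/r\big\},$$
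with $f_v=0$ if the set is empty. This function has sensitivity at most $1/r$. It equals $1$ when $\phi(z)\le v$ and vanishes when $\phi^-(z)>v$. So a correct answer $1$ implies $\Pr[\phi^-(Z)\le v]>1/4$, and a correct answer $0$ implies $\Pr[\phi(Z)>v]>1/4$.

Assign the answer $0$ to $v_0=-\infty$ and $1$ to $v_q$. Binary search finds an $i$ for which $v_{i-1}$ has answer $0$ and $v_i$ has answer $1$. If these answers are correct, then $v_i$ is $r$-valid. In total we ask at most $k'=k\lceil\log_2q\rceil$ threshold queries.

Choose an integer $\Lambda=O(\log(k'/\beta))$ with $\Lambda\ge C\ln(\Lambda^5k'/\beta)$. Replace each $f_v$ by its average over $\Lambda^5$ disjoint $t$-tuples. This preserves its mean and divides its sensitivity by $\Lambda^5$. Apply Theorem 4.1 with $\Lambda^5t$, $\Lambda^5k'$ and $\Lambda^5\min\{r,k'\}$ in place of $t$, $k$ and $r$. It uses $O\big(t\Lambda^{13}(1+\sqrt{k'/r})\big)$ samples. ∎

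**Corollary 4.2.** *For $\zeta\in(0,1]$, $t(1+\sqrt{k/r})\,\mathrm{polylog}(k/\beta\zeta)$ samples suffice to answer $k$ adaptively-chosen queries $\phi_j:\mathcal X^t\to[-1,1]$ so that, with probability at least $1-\beta$, for all $j$,*
$$|v_j-\mathcal D[\phi_j]|\le2\,\mathrm{sd}(\phi_j(\mathcal D))+(r-1)\Delta(\phi_j)+\zeta .$$

*Proof.* Round $\phi$ to a grid of spacing $\zeta$ and apply Theorem 1.2. Put $\delta=(r-1)\Delta(\phi)+\zeta$. For an $r$-valid answer $v$, each of the events $\phi(Z)\le v+\delta$ and $\phi(Z)\ge v-\delta$ has probability above $1/4$. Chebyshev's inequality gives the claim. ∎

Theorem 1.1 is the case $r=k$ and $\zeta=1/t$. Indeed, a low-sensitivity query has variance at most $1/(4t)$ by the Efron–Stein inequality.

## 5 A Lower Bound for Nonlinear Estimators

We now prove Theorem 1.3. Suppose an algorithm with the stated guarantee exists. Asymptotic notation refers to $t\to\infty$, uniformly in $M$. Set
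$$r=\lceil20M\sqrt t\rceil,\quad d=\lceil M^3\sqrt t\rceil,\quad\kappa=d^{1/4},\quad Q=M^6,\quad R=\lceil M^{28}\sqrt d\rceil,\quad N=t^3 .$$
Then $r\ln t=o(d)$, $d=o(t)$ and $Q=o(\kappa)$.

The attack has $R$ *epochs*, each with $Q$ *phases* of $d$ queries. This is at most $M^{40}t^{3/4}$ queries. Each query is $(r/t)f$ for some $f:\mathcal X^t\to[-1,1]$ with $\Delta(f)\le1/r$. We rescale the answers and clip them to $[-1,1]$. With probability at least $0.95$, each is then within $1/20$ of $\mathcal D[f]$.

### 5.1 The Attack

**The distribution.** For each epoch, draw an independent uniform unit vector $w\in\mathbb R^d$. For each *identity* $i\in[N]$ and each of the $RQ$ phases, draw an independent uniform pad in $\mathbb R/\mathbb Z$. A sample from $\mathcal P$ has the following independent parts.

- For each epoch, a vector drawn from $N(w,\sigma^2I)$, where $\sigma^2=t/(M^4d)$.
- With probability $10d/t$, a uniformly random identity together with all its pads. Otherwise the sample has no identity.

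Identify $\mathbb R^{2d}$ with $\mathbb R/\mathbb Z$ by a Borel bijection. In each phase the analyst sends every identity a message in $\mathbb R^{2d}$, by publishing the message plus that identity's pad. The queries depend only on these ciphertexts and on the epoch and phase.

**An epoch.** Start with $Y_1=0$. Phase $p=1,\dots,Q$ proceeds as follows.

1. Let $u_p=Y_p-\langle Y_p,w\rangle w$.
2. Draw $\Psi_p\in\mathbb R^{d\times d}$ and, for every $i\in[N]$, draw $g_{p,i},\nu_{p,i}\in\mathbb R^d$ and $\gamma_{p,i}\in\mathbb R$. All entries are independent standard Gaussians.
3. Send $(0,0)$ to each revoked identity. Send every other identity the message $(g_{p,i},b_{p,i})$, where
$$b_{p,i}=\Psi_p^{\top}g_{p,i}+\kappa\gamma_{p,i}u_p+\nu_{p,i}.$$
4. Ask the queries $f_1,\dots,f_d$ defined below, and receive $a_p\in[-1,1]^d$.
5. Set $y_p=\Psi_p^{\top}a_p/d$ and $Y_{p+1}=Y_p+y_p$.

At the end of the epoch, put $Y=Y_{Q+1}$, $u=Y-\langle Y,w\rangle w$ and $h_p=-\langle Y_p,u\rangle w-\langle Y_p,w\rangle u$. The *score* of identity $i$ is
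$$s_i=\sum_{p=1}^Q\gamma_{p,i}\Big(\frac{\langle g_{p,i},a_p\rangle}{50\kappa}+\kappa\langle\nu_{p,i},h_p\rangle\Big).$$
Each unrevoked identity adds $s_i$ to its running total. It is revoked if the total exceeds $\tau=\kappa Q^3\sqrt R$. Initially all totals are zero and no identity is revoked.

Note that $\|y_p\|\le\|\Psi_p\|/\sqrt d$. Hence $\mathbb E\|y_p\|^2\le5$, and $\mathbb E\|h_p\|^c=O(Q^{2c})$ for every fixed $c\ge1$.

**The queries.** Given $z\in\mathcal X^t$, decrypt the message of each entry, using $(0,0)$ for entries with no identity. Call $J\subseteq[t]$ *large* if $|J|\ge t-2r$. Let $G_J$ and $B_J$ be the matrices whose rows are the two halves of the messages in $J$. Let $\bar x_J$ be the mean of the current epoch's vectors in $J$. Writing $G_J^+$ for the pseudoinverse and $\mathrm{clip}$ for projection onto $[-1,1]$, define
$$e_j(J)=\mathrm{clip}\big((G_J^+B_J\bar x_J)_j\big),\qquad f_j(z)=\min_{K\subseteq[t]}\Big\{\frac{t-|K|}r+\max_{\text{large }J\subseteq K}e_j(J)\Big\},$$
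where an empty maximum is $-1$. Taking a maximum over subsets follows the monotonization idea of [LRSS25].

The function $f_j$ takes values in $[-1,1]$. If entry $i$ of $z$ changes, replacing the optimal $K$ by $K\setminus\{i\}$ shows that $f_j$ grows by at most $1/r$. So $\Delta(f_j)\le1/r$.

A set $K$ that is not large has objective value above $1$. Therefore, if $e_j(J)$ is within $\delta$ of some number for every large $J$, so is $f_j(z)$.

### 5.2 The Queries on Fresh Data

Let $H$ be the set of identities in the algorithm's sample. Its size is at most a binomial random variable of mean $10Md$.

**Lemma 5.1.** *With probability $1-o(1)$, at most $N/10$ identities are ever revoked.*

*Proof.* Condition on $H$. The ciphertexts of identities outside $H$ are uniform whatever their messages are. So the variables $g,\gamma,\nu$ of these identities are independent of all the vectors $a_p$ and $h_p$. Given those vectors, the scores of an identity $i\notin H$ in different epochs are independent with mean zero. Moreover,
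$$\mathbb E[s_i^2]\le\sum_p\big(d/\kappa^2+\kappa^2\,\mathbb E\|h_p\|^2\big)=O(\kappa^2Q^5).$$
By Kolmogorov's inequality, $i$ is revoked with probability $O(R\kappa^2Q^5/\tau^2)=O(1/Q)$. Since $|H|\le n=o(N)$, Markov's inequality completes the proof. ∎

**Lemma 5.2.** *In every phase, $\mathbb E\langle y_p,w\rangle\ge1/5$.*

*Proof.* Fix $j$. Let $\psi$ be row $j$ of $\Psi_p$, and let $\mu=\langle\psi,w\rangle\sim N(0,1)$. We first show that $f_j(Z)=\mathrm{clip}(\mu)+o(1)$ with probability $1-o(1)$, for a fresh $Z\sim\mathcal D$.

Condition on the history before the phase. We may assume that at most $N/10$ identities are revoked and that $\|u_p\|\le3Q$. Each statement below then holds with probability $1-o(1)$.

The identities in $Z$ are distinct, and at least $8d$ of them are unrevoked. So $G_J$ has at least $7d$ independent Gaussian rows for every large $J$. There are at most $(t+1)^{2r}=e^{o(d)}$ large sets. By a union bound, every such $G_J$ has least singular value at least $\sqrt d$.

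Let $\omega$ range over the coordinate vectors and the unit vectors along $\psi$ and $u_p$ (if $u_p\neq0$). For each of the $t$ vectors $x$ in $Z$, we have $|\langle\omega,x-w\rangle|\le3\sigma\sqrt{\ln t}$. The sum of these $t$ inner products has absolute value at most $3\sigma\sqrt{t\ln t}$. Hence, for every large $J$,
$$|\langle\omega,\bar x_J-w\rangle|\le\frac{3\sigma\sqrt{\ln t}\,(\sqrt t+2r)}{t-2r}=O\Big(\frac1{\sqrt{Md}}\Big).$$
Using $\|\psi\|\le2\sqrt d$, $u_p\perp w$ and $Q=o(\kappa)$, we obtain
$$\|\bar x_J\|\le2,\qquad\langle\psi,\bar x_J\rangle=\mu+o(1),\qquad\kappa|\langle u_p,\bar x_J\rangle|\le1 .$$

Now use the randomness of $\gamma$ and $\nu$. The entries of $(B_J-G_J\Psi_p)\bar x_J$ are independent centered Gaussians of variance at most $\kappa^2\langle u_p,\bar x_J\rangle^2+\|\bar x_J\|^2\le5$. Therefore $(G_J^+B_J\bar x_J)_j-\langle\psi,\bar x_J\rangle$ is a centered Gaussian of variance at most $5/d$. By a union bound it is $o(1)$ for all large $J$.

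This proves the claim about $f_j(Z)$. By boundedness and Jensen's inequality, $\mathbb E\big[(\mathcal D[f_j]-\mathrm{clip}(\mu))^2\big]=o(1)$.

The algorithm's accuracy gives $\mathbb E\big[(a_{p,j}-\mathcal D[f_j])^2\big]\le\frac1{400}+\frac4{20}=0.45^2$. Also $\mathbb E[\mu\,\mathrm{clip}(\mu)]=\Pr[|\mu|\le1]>0.68$. By Cauchy–Schwarz,
$$\mathbb E[a_{p,j}\mu]\ge0.68-0.45-o(1)\ge1/5 .$$
Averaging over $j$ proves the lemma. ∎

### 5.3 Accurate Answers Raise the Scores

**Lemma 5.3.** *Fix an epoch, and let $A\subseteq H$ be the identities of the sample that are unrevoked at its start. Then $\mathbb E\big[\sum_{i\in A}s_i\big]\ge dQ/10$.*

*Proof.* We use two identities.

For the first, fix a phase $p$. Condition on the sample, the algorithm's coins, $w$, the history before the phase, the ciphertexts outside $H$, and all the $g_{p,i}$. Then $a_p$ is a function of $(b_{p,i})_{i\in A}$. The centered variable
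$$(\Psi_pu_p)_j-\frac1\kappa\sum_{i\in A}\gamma_{p,i}(g_{p,i})_j$$
is jointly Gaussian with these vectors. Its covariance with $b_{p,i}$ is $(g_{p,i})_ju_p-(g_{p,i})_ju_p=0$, so it is independent of $a_p$. Multiplying by $a_{p,j}$ and summing over $j$ gives
$$d\cdot\mathbb E\langle y_p,u_p\rangle=\frac1\kappa\,\mathbb E\sum_{i\in A}\gamma_{p,i}\langle g_{p,i},a_p\rangle. \tag{2}$$

For the second, condition instead on the sample, the algorithm's coins, the ciphertexts outside $H$, and all variables of earlier epochs. Condition also on $\Psi_p,g_{p,i},\gamma_{p,i},b_{p,i}$ for all phases $p$ of this epoch and all $i\in A$. These determine every $Y_p$.

When these variables are generated in order, $w$ enters only through the sample's vectors $x_1,\dots,x_n$ for this epoch and through the means of the $b_{p,i}$. So the conditional density of $w$ on the sphere is proportional to $e^{\lambda(w)}$, where
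$$\lambda(w)=-\sum_{c=1}^n\frac{\|x_c-w\|^2}{2\sigma^2}-\frac12\sum_p\sum_{i\in A}\big\|b_{p,i}-\Psi_p^{\top}g_{p,i}-\kappa\gamma_{p,i}(Y_p-\langle Y_p,w\rangle w)\big\|^2 .$$
The tangent field $u=Y-\langle Y,w\rangle w$ has divergence $-(d-1)\langle Y,w\rangle$ on the sphere. The derivative of $Y_p-\langle Y_p,w\rangle w$ in the direction $u$ is $h_p$. Put $\xi=\sum_c(x_c-w)/\sigma^2$. Applying the divergence theorem to $e^\lambda u$ and taking expectations gives
$$(d-1)\,\mathbb E\langle Y,w\rangle=\mathbb E\langle\xi,u\rangle+\kappa\,\mathbb E\sum_p\sum_{i\in A}\gamma_{p,i}\langle\nu_{p,i},h_p\rangle. \tag{3}$$

We have $\mathbb E\|\xi\|^2=nd/\sigma^2=M^5d^2$ and $\|u\|^2\le\sum_p\big(2\langle y_p,u_p\rangle+\|y_p\|^2\big)$. Thus
$$\mathbb E\langle\xi,u\rangle\le\frac d{100}\mathbb E\|u\|^2+\frac{25}d\mathbb E\|\xi\|^2\le\frac d{50}\sum_p\mathbb E\langle y_p,u_p\rangle+\frac{dQ}{20}+25M^5d .$$
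Substitute this and (2) into (3). The left side of (3) is at least $(d-1)Q/5$ by Lemma 5.2. Hence
$$\mathbb E\sum_{i\in A}s_i\ge\frac{(d-1)Q}5-\frac{dQ}{20}-25M^5d\ge\frac{dQ}{10}.\qquad∎$$

*Proof of Theorem 1.3.* Let $\Sigma$ be the sum of the final totals of the identities in $H$. Lemma 5.3 gives $\mathbb E[\Sigma]\ge RdQ/10$.

For an upper bound, fix an epoch. Let $G_p$ and $G'_p$ be the matrices with rows $g_{p,i}$ and $\nu_{p,i}$ for $i\in H$. Then
$$\sum_{i\in H}s_i^2\le2Q\sum_p\max_{i\in H}\gamma_{p,i}^2\,\Big(\frac d{\kappa^2}\|G_p\|^2+\kappa^2\|G'_p\|^2\|h_p\|^2\Big).$$
In $L^3$ norm, $\max_i\gamma_{p,i}^2$ is $O(\ln t)$, both $\|G_p\|^2$ and $\|G'_p\|^2$ are $O(Md)$, and $\|h_p\|^2$ is $O(Q^4)$. Since $d/\kappa^2=\kappa^2$, Hölder's inequality gives $\mathbb E\sum_{i\in H}s_i^2=O(M^2d\kappa^2Q^6)$.

A final total is at most $\tau$ plus the last score added to it. By Cauchy–Schwarz,
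$$\mathbb E[\Sigma]\le\tau\,\mathbb E|H|+\sqrt{\mathbb E|H|\cdot R\cdot O(M^2d\kappa^2Q^6)}=O\big(M^{3/2}d\kappa Q^3\sqrt R\big).$$
Comparing the two bounds gives $R=O(M^3\kappa^2Q^4)=O(M^{27}\sqrt d)$. For large $t$ this contradicts $R\ge M^{28}\sqrt d$. ∎
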